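# The ODE Method in Banach Spaces: A Complete Classification, with Applications to Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Borkar–Meyn theorem deduces the almost sure boundedness of a stochastic approximation algorithm from the stability of an ODE. In $\mathbb R^d$, Liu, Chen and Zhang (2025) showed that it needs only a law of large numbers from Markovian noise. We determine all separable Banach spaces and stationary Markov chains for which the theorem is true with learning rates of order $1/n$. In finite dimension the chain must be ergodic. In an infinite-dimensional B-convex space, such as a Hilbert space, it must be Harris. In every other space, including $L^1$ and $C[0,1]$, it must be ergodic with a purely atomic invariant law. Each condition is also sufficient. The classification also settles when stability bounds in $\ell_p^d$ can be independent of $d$. Using the same estimates, we prove that off-policy emphatic TD($\lambda$) with a universal kernel converges almost surely to the true value function, without projection, regularization or realizability.

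## 1 Introduction

Many learning algorithms have the form
$$x_{n+1}=x_n+\alpha_nH(x_n,Y_{n+1}),\qquad n=0,1,\dots,\tag{1}$$
where $\{\alpha_n\}$ are learning rates and $\{Y_n\}$ is a Markov chain. The ODE method compares (1) with
$$\dot x=h(x),\tag{2}$$
where $h(x)$ is the stationary mean of $H(x,\cdot)$. Its hardest step is usually stability, that is, $\sup_n\|x_n\|<\infty$ almost surely. Borkar and Meyn (2000) reduced stability to the asymptotic stability of
$$\dot x=h_\infty(x),\qquad h_\infty(x)\doteq\lim_{c\to\infty}h(cx)/c.\tag{ODE@∞}$$
Liu, Chen and Zhang (2025) extended this reduction to chains that satisfy only a law of large numbers. This matters in reinforcement learning (RL), because the chains generated by off-policy eligibility traces are typically unbounded and not Harris.

Their proof extracts a convergent subsequence of rescaled trajectories, so it needs a compact unit ball. Kernel methods and distributional RL, however, update functions. The difficulty goes beyond the proof technique. The law of large numbers holds at each fixed $x$ in every separable Banach space, but the iterate can keep moving to new points at which the noise has not yet averaged out.

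*Our main contribution is to determine exactly when this can destroy stability.* For stationary chains and learning rates of order $1/n$, the answer is as follows.

| Space of the iterates | The Borkar–Meyn theorem holds if and only if the chain is |
|---|---|
| Finite-dimensional | ergodic |
| Infinite-dimensional and B-convex (Hilbert, $L^p$ with $1<p<\infty$) | Harris |
| Not B-convex ($L^1$, $c_0$, $C[0,1]$) | ergodic with a purely atomic invariant law |

Sufficiency requires only a first moment and no mixing rate. For necessity we construct divergent recursions with a bounded Lipschitz constant and mean field $h(x)=-x$. In $C[0,1]$, such a recursion can diverge on every sample path of i.i.d. noise.

Two ideas drive the proofs. For sufficiency, we freeze the iterate over a short block and take the norm of the block error before averaging in time. Only real-valued martingales remain, so the argument works in any separable Banach space. For necessity, we construct a growing pulse that travels through fresh coordinates and leaves each one before its noise averages out.

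Section 6 applies these tools to RL on general state spaces.

## 2 Main Results

Throughout, $X\ne\{0\}$ is a separable real Banach space and $x_0\in X$ is deterministic. The chain $\{Y_n\}_{n\ge0}$ has kernel $P$ on a standard Borel space $\mathcal Y$, and $\mathbb E_y$ is expectation given $Y_0=y$. Constants $C$ may change from line to line.

**Assumption 1.** $P$ has an invariant probability measure $\varpi$. We write $\varpi(g)\doteq\int g\,d\varpi$.

**Assumption 2.** The learning rates are positive and nonincreasing, with $\sum\alpha_n=\infty$, $\sum\alpha_n^2<\infty$ and $\alpha_{n+1}^{-1}-\alpha_n^{-1}\le B_0$.

This covers $\alpha_n=B_1/(n+B_2)^\beta$ with $B_1,B_2>0$ and $\beta\in(1/2,1]$.

**Assumption 3.** $H:X\times\mathcal Y\to X$ is Borel. There is a measurable $L\ge1$ with $\bar L\doteq\varpi(L)<\infty$ such that
$$\|H(0,y)\|\le L(y),\qquad\|H(x,y)-H(x',y)\|\le L(y)\|x-x'\|.$$

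Thus $h(x)\doteq\varpi(H(x,\cdot))$ exists as a Bochner integral and is $\bar L$-Lipschitz. Let $\Psi_t$ be the flow of (2), and let $t_n\doteq\sum_{i<n}\alpha_i$.

**Assumption 4.** There are $H_\infty(x,y)$, positively homogeneous in $x$, and $\kappa(c)\to0$ such that
$$\sup_{\|x\|\le1}\|H(cx,y)/c-H_\infty(x,y)\|\le\kappa(c)L(y).$$
For some $T_0>0$, every solution of (ODE@∞) satisfies $\|x(T_0)\|\le\|x(0)\|/2$.

*Remark.* In $\mathbb R^d$ the last condition is equivalent to global asymptotic stability. In infinite dimension its uniformity cannot be dropped. The noiseless recursion on $\ell_2$ with $h(x)_k=(1-x_k)/k$ has a globally asymptotically stable (ODE@∞). Yet each coordinate tends to $1$, so $\|x_n\|\to\infty$.

Our condition on the noise uses
$$\eta_N(y)\doteq\sup_{x\in X}\frac{\mathbb E_y\big\|\frac1N\sum_{l=1}^NH(x,Y_l)-h(x)\big\|}{1+\|x\|}.$$
The ratio is lower semicontinuous in $x$. The supremum can therefore be restricted to a countable dense set, and $\eta_N$ is measurable.

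**Assumption 5.** $\inf_N\varpi(\eta_N)=0$.

**Assumption 6.** Let $g$ be any of the real-valued functions $\eta_N$ ($N\ge1$) and $(L-M)_+$ ($M=0,1,\dots$). Then
$$\alpha_n\sum_{i=1}^n\big(g(Y_i)-\varpi(g)\big)\to0\quad\text{a.s.}$$

*Remark.* The supremum in $\eta_N$ is outside the expectation, so Assumption 5 does not ask for a pathwise uniform law of large numbers. Assumption 6 is the condition of Liu et al. (2025), applied to different test functions. It is automatic when $\alpha_n=B_1/(n+B_2)$ and the chain is either stationary and ergodic, or positive Harris with any initial law.

**Theorem 1.** *Let Assumptions 1–6 hold. Then $\sup_n\|x_n\|<\infty$ a.s.*

**Corollary 2.** *If in addition $\Psi_t(x)\to x_*$ uniformly on bounded sets, then $x_n\to x_*$ a.s.*

Both are proved in Section 4.

We next ask when these noise conditions hold for every $H$. The chain is *ergodic* if its stationary version is an ergodic process. Put
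$$\bar P_m\doteq\frac1m\sum_{l=1}^mP^l,\qquad D_m(y)\doteq\|\bar P_m(y,\cdot)-\varpi\|_{\rm TV},$$
where $\|\nu\|_{\rm TV}=|\nu|(\mathcal Y)$. We call the chain *Harris* if $\varpi(D_m)\to0$. Up to a null set this is the usual positive Harris recurrence, with periodicity allowed.

The space $X$ is *B-convex* (Beck, 1962) if, for independent uniform signs $\sigma_l$,
$$\mathrm{Rad}_k(X)\doteq\sup_{\|u_l\|\le1}\mathbb E\Big\|\frac1k\sum_{l=1}^k\sigma_lu_l\Big\|\to0.$$

**Theorem 3 (Classification).** *Let $Y_0\sim\varpi$ and $\alpha_n=B_1/(n+B_2)$ with $0<B_1<B_2$. The following are equivalent.*

1. *For every $x_0$ and every $H$ satisfying Assumptions 3 and 4, $\sup_n\|x_n\|<\infty$ a.s.*
2. *The chain is ergodic, and at least one of the following holds:*
   - *(a) $\dim X<\infty$;*
   - *(b) $X$ is B-convex and the chain is Harris;*
   - *(c) $\varpi$ is purely atomic.*

*Under statement 2, Assumptions 5 and 6 hold for every such $H$. If the chain is ergodic and statement 2 fails, then for every $\epsilon>0$ there are $x_0$ and a positively homogeneous $H$, with constant $L$ and $h(x)=-x$, such that $\mathbb P(\|x_n\|\to\infty)\ge1-\epsilon$.*

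The proof is in Section 5. Sufficiency in case (a) is essentially the theorem of Liu et al. (2025).

The classification also has a finite-dimensional meaning. Fix $p\in[1,\infty]$, $L_0\ge1$ and $T_0>0$. Let $\mathcal C_p(L_0,T_0)$ consist of all recursions (1) on $\ell_p^d$, over all $d$, that satisfy Assumptions 3 and 4 with this $T_0$ and with $L\equiv L_0$, $\|H-H_\infty\|\le L_0$ and $\|x_0\|\le1$.

**Corollary 4.** *In the setting of Theorem 3, let the chain be ergodic. The variables $\sup_n\|x_n\|$ are tight over $\mathcal C_p(L_0,T_0)$ for all $L_0,T_0$ if and only if either $\varpi$ is purely atomic, or $1<p<\infty$ and the chain is Harris.*

*Remark.* The trace chain of a finite MDP has finitely supported transitions. Whenever its invariant law has no atoms, $D_m\equiv2$. For these chains, no stability bound based on the above constants alone can be dimension-free.

Kernel methods have compact mean operators, so in infinite dimension their (ODE@∞) has no uniform halving time. The next result covers them. It also allows unbounded iterates.

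**Theorem 5.** *Let Assumptions 1 and 3 hold, and let every $\Psi_t$, $t\ge0$, be nonexpansive. Suppose that for some $p\in(1,2]$ and $c>0$,*
$$\sup_n\mathbb EL(Y_n)^p<\infty,\qquad\sup_n\mathbb E\eta_N(Y_n)=O(N^{-c}).\tag{3}$$
*There is $\beta_0(p,c)<1$ such that, for $\alpha_n=B_1/(n+B_2)^\beta$ with $\beta\in(\beta_0,1]$,*
$$\lim_{n\to\infty}\sup_{k\ge n}\|x_k-\Psi_{t_k-t_n}(x_n)\|=0\quad\text{a.s.}$$

Corollary 4 and Theorem 5 are proved in Appendix B.

## 3 Related Work

**General $H$.** The stability theorems of Borkar and Meyn (2000), Borkar et al. (2021) and Liu et al. (2025), and the two-timescale theory of Mahadevan et al. (2026), are finite-dimensional. We use the rescaling idea of Borkar and Meyn and the classical device of freezing the iterate (Kushner and Yin, 2003). In Banach spaces, Shwartz and Berman (1989) and Karandikar and Rao (2024) impose conditions directly on the error sequence, and Mou et al. (2022) treat contractive problems with independent samples. Wang (2026) analyzes Q-learning with an infinite-dimensional architecture designed to be stable. We know of no earlier characterization of the spaces and chains for which the Borkar–Meyn criterion is valid.

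**Linear $H$.** Walk and Zsidó (1989) treat linear recursions in Banach spaces whose coefficients average in operator norm. Assumption 5 is weaker. Section 6.4 gives a natural algorithm for which the difference matters.

**Laws of large numbers.** Beck (1962) characterized B-convexity by the strong law for bounded independent summands that need not be identically distributed. The geometric part of Theorem 3 is an analogue of that result. Here the noise is stationary, so the changing summands must be produced by Lipschitz feedback from the iterate. The Harris part is related in spirit to van Handel (2014), who shows that ergodicity can be insufficient when decisions adapt to the past.

**Nonparametric TD.** Berthier et al. (2022) analyze on-policy kernel TD, and Koppel et al. (2017) analyze a regularized kernel gradient method. The results of Yu (2015) and Liu et al. (2025) for off-policy traces assume finite MDPs and finitely many features.

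## 4 Proof of Theorem 1

Section 4.1 bounds the error over one block. Section 4.2 adds these errors over a fixed interval of ODE time, and Section 4.3 deduces stability.

### 4.1 Error over One Block

Let $\mathcal F_n\doteq\sigma(Y_0,\dots,Y_n)$ and $w_n\doteq1+\|x_n\|$. Define
$$\zeta_{n,N}\doteq\frac1{w_n}\Big\|\frac1N\sum_{l=1}^NH(x_n,Y_{n+l})-h(x_n)\Big\|,\qquad\vartheta_{n,N}\doteq\alpha_n\sum_{l=1}^N\big(L(Y_{n+l})+\bar L\big).$$
Since $x_n$ is $\mathcal F_n$-measurable, the Markov property gives
$$\mathbb E[\zeta_{n,N}\mid\mathcal F_n]\le\eta_N(Y_n).\tag{4}$$

**Lemma 6.** *Let Assumptions 1–3 hold and suppose $\vartheta\doteq\vartheta_{n,N}\le1$. For $0\le l\le N$ and $0\le s\le t_{n+N}-t_n$, both $x_{n+l}$ and $\Psi_s(x_n)$ are within $e\vartheta w_n$ of $x_n$. Moreover,*
$$\|x_{n+N}-\Psi_{t_{n+N}-t_n}(x_n)\|\le w_n\big(N\alpha_n\zeta_{n,N}+(e+B_0)\vartheta^2\big).$$

*Proof.* Since $\|H(x,y)\|\le L(y)(1+\|x\|)$,
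$$w_{i+1}\le(1+\alpha_iL(Y_{i+1}))w_i.\tag{5}$$
Hence $w_{n+l}\le ew_n$. Likewise $1+\|\Psi_s(x_n)\|\le ew_n$. Summing or integrating the increments gives the first claim.

Replacing the arguments of $H$ and $h$ by $x_n$ throughout the block therefore costs at most $e\vartheta^2w_n$. What remains is
$$\sum_{i=n}^{n+N-1}\alpha_i\big(H(x_n,Y_{i+1})-h(x_n)\big).$$
On the block, $0\le\alpha_n-\alpha_i\le B_0N\alpha_n^2\le B_0\vartheta\alpha_n$. Replacing $\alpha_i$ by $\alpha_n$ thus costs at most $B_0\vartheta^2w_n$. ∎

### 4.2 Relative Discretization Error

Fix $T>0$ and let $W_n\doteq\{i:t_n\le t_i\le t_n+T\}$. If $g$ satisfies the limit in Assumption 6, then for each fixed $l\ge0$,
$$\alpha_ng(Y_{n+l})\to0,\qquad\sum_{i\in W_n}\alpha_ig(Y_{i+l})\to T\varpi(g)\quad\text{a.s.}\tag{6}$$
The first limit follows by taking differences of consecutive partial sums, since $\alpha_n/\alpha_{n+l}\to1$. The second follows by summation by parts, since $\alpha_i-\alpha_{i+1}\le B_0\alpha_i^2$.

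**Lemma 7.** *Almost surely, $\max_{k\in W_n}\|x_k-\Psi_{t_k-t_n}(x_n)\|/w_n\to0$.*

*Proof.* Fix $N$. By (6), $\max_{i\in W_n}\vartheta_{i,N}\to0$ and $\sum_{i\in W_n}\vartheta_{i,N}=O(1)$. By (5) and (6), $w_i\le e^{\bar LT+1}w_n$ on $W_n$ for large $n$.

Cut $[n,k]$ at the indices in one residue class modulo $N$. This gives complete blocks and at most two shorter ones. Apply Lemma 6 to each and telescope, using that $\Psi_t$ is $e^{\bar LT}$-Lipschitz for $t\le T$. Averaging over the $N$ residue classes gives, uniformly in $k\in W_n$,
$$\frac{\|x_k-\Psi_{t_k-t_n}(x_n)\|}{w_n}\le e^{2\bar LT+1}\sum_{i\in W_n}\alpha_i\zeta_{i,N}+o(1).\tag{7}$$

Fix $M$ and put $\zeta_i'\doteq\min\{\zeta_{i,N},M+\bar L\}$. Then
$$\zeta_{i,N}\le\zeta_i'+\frac1N\sum_{l=1}^N(L(Y_{i+l})-M)_+.$$
The variable $\zeta_i'$ is bounded and $\mathcal F_{i+N}$-measurable. Splitting by residue class, the series $\sum_i\alpha_i(\zeta_i'-\mathbb E[\zeta_i'\mid\mathcal F_i])$ is a sum of $N$ real martingales bounded in $L^2$. It therefore converges a.s. By (4) and (6),
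$$\limsup_n\sum_{i\in W_n}\alpha_i\zeta_{i,N}\le T\varpi(\eta_N)+T\varpi((L-M)_+).$$
Insert this in (7), let $M\to\infty$, and take the infimum over $N$. ∎

### 4.3 Completing the Proof

By Assumption 4, for every $\epsilon>0$ we have $\|h(x)-h_\infty(x)\|\le\epsilon\|x\|+C_\epsilon$. Gronwall's inequality then gives $\|\Psi_t(x)\|\le\frac34\|x\|+C$ for all $x$ and all $t$ close enough to $T_0$.

Let $n_0=0$, and let $n_{j+1}$ be the first $k$ with $t_k\ge t_{n_j}+T_0$. Lemma 7 gives $w_{n_{j+1}}\le\frac45w_{n_j}+C$ for all large $j$. So $\{w_{n_j}\}$ is bounded, and (5) and (6) bound the iterates in between. This proves Theorem 1.

For Corollary 2, fix a bounded path on which Lemma 7 holds for all integer $T$. Given $\epsilon$, choose an integer $T$ such that $\|\Psi_t(x_n)-x_*\|\le\epsilon$ for all $n$ and all $t\ge T-1$. Every large $k$ satisfies $T-1\le t_k-t_n\le T$ for some large $n$. Hence $\limsup_k\|x_k-x_*\|\le\epsilon$. ∎

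## 5 Proof of Theorem 3

Ergodicity is necessary. Without it there is an invariant set $E$ with $0<\varpi(E)<1$. Then
$$H(x,y)=-x+2\,\frac{1_E(y)-\varpi(E)}{1-\varpi(E)}\,x$$
has mean $-x$ but equals $x$ on $E$, so the recursion diverges on $\{Y_0\in E\}$ for $x_0\ne0$.

Assume from now on that the chain is ergodic. Section 5.1 proves sufficiency. If (a), (b) and (c) all fail, then $X$ is infinite-dimensional, $\varpi$ is not purely atomic, and either $X$ is not B-convex or the chain is not Harris. Sections 5.3 and 5.4 treat these two cases with the deterministic construction of Section 5.2.

### 5.1 Sufficiency

Assumption 6 follows from Birkhoff's theorem, so only Assumption 5 needs proof. Let $f_x\doteq H(x,\cdot)/(1+\|x\|)$, which satisfies $\|f_x\|\le L$. Write $\mathcal A_Nf\doteq\frac1N\sum_{l=1}^Nf(Y_l)-\varpi(f)$.

*Case (a).* The map $x\mapsto f_x(y)$ is $2L(y)$-Lipschitz. For $\|x\|=c>0$,
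$$\|f_x(y)-H_\infty(x/c,y)\|\le(\kappa(c)+1/c)L(y).$$
Also, $H_\infty(\cdot,y)$ is $L(y)$-Lipschitz. By compactness of balls, there is a finite set of integrable functions such that every $f_x$ is pointwise within $\epsilon L$ of one of them. The mean ergodic theorem gives $\limsup_N\varpi(\eta_N)\le2\epsilon\bar L$.

*Case (c).* Summing over the atoms,
$$\varpi(\eta_N)\le\sum_aL(a)\,\mathbb E|\mathcal A_N1_{\{a\}}|.$$
Each term tends to zero and is at most $2L(a)\varpi(\{a\})$. So the sum tends to zero.

*Case (b).* First let $\|f\|\le1$. Let $U_1<\dots<U_k$ be the partial sums of independent uniform variables on $\{1,\dots,m\}$, independent of the chain. Shifting time by $U_l$ changes $\mathcal A_Nf$ by at most $2km/N$. Hence
$$\|\mathcal A_Nf\|\le\frac{2km}N+\frac1N\sum_{i=1}^N\Big\|\frac1k\sum_{l=1}^kf(Y_{i+U_l})-\varpi(f)\Big\|.$$
Given $Y_i$, the sequence $(Y_{i+U_l})_l$ is a chain with kernel $\bar P_m$. Replace its transitions by independent draws from $\varpi$, from last to first. This shows that its law is within $\Delta(Y_i)$ of $\varpi^{\otimes k}$ in total variation, where $\Delta\doteq\sum_{l=0}^{k-1}\bar P_m^lD_m$.

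Under $\varpi^{\otimes k}$, symmetrization bounds the expected norm by $2\,\mathrm{Rad}_k(X)$. Therefore
$$\mathbb E_y\|\mathcal A_Nf\|\le\frac{2km}N+2\,\mathrm{Rad}_k(X)+\frac2N\sum_{i=1}^NP^i\Delta(y).$$
The right side does not depend on $f$. Apply this to $f_x1_{\{L\le M\}}/M$ and bound the rest of $f_x$ by $L1_{\{L>M\}}$:
$$\varpi(\eta_N)\le2\varpi(L1_{\{L>M\}})+2M\Big(\frac{km}N+\mathrm{Rad}_k(X)+k\varpi(D_m)\Big).$$
Let $N$, $m$, $k$ and $M$ tend to infinity in that order.

### 5.2 A Travelling Pulse

For a bounded nonnegative sequence $z=(z_j)_{j\ge1}$, with $z_j\doteq0$ for $j\le0$, define
$$o_j(z)\doteq\sup_{l\notin\{j-1,j\}}z_l,\qquad g_j(z)\doteq\min\big\{2z_j,\ (z_{j-1}+z_j-3o_j(z))_+\big\}.$$
Each $g_j$ is positively homogeneous and $5$-Lipschitz in the supremum norm. If $g_j(z)>0$, then $\max\{z_{j-1},z_j\}>o_j(z)$. This cannot hold for two disjoint pairs, so **at most two of the $g_j(z)$ are nonzero**. This property will make our examples Lipschitz in an arbitrary Banach space.

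**Lemma 8.** *Start from $z_j=a_j\doteq10^{1-j}$ and iterate $z\leftarrow z+\tau_ng(z)$, where $\tau_n\ge0$ and $\sum\tau_n=\infty$. Then:*

- *step $n$ multiplies $\|z\|_1$ by at least $1+\tau_n/16$;*
- *$\|z\|_\infty\ge\|z\|_1/4$ at all times;*
- *for each $j$, $g_j(z)=0$ from some step on.*

*Proof.* The coordinates never decrease. We maintain an index $J\ge2$, initially $2$, such that
$$z_l=a_l\quad(l>J),\qquad z_l+a_{l+1}\ge3z_{l-1}\quad(1\le l<J).\tag{8}$$
Since $z_1\ge1$, (8) implies $z_l\ge2z_{l-1}$ for $l<J$. Write $u\doteq z_{J-1}\ge1$ and $v\doteq z_J$.

*Invariance.* If $l\le J-2$ or $l\ge J+2$, then $o_l\ge u\ge\max\{z_{l-1},z_l\}$, so $g_l=0$. Since $o_{J+1}=u$, we have $g_{J+1}>0$ exactly when $v+a_{J+1}>3u$. In that case $v\ge2u$, so $g_{J-1}=0$. After the step, (8) holds with $J+1$, and we advance $J$. Otherwise only $u$ and $v$ can change, and (8) persists with the same $J$.

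*Growth.* We have $o_J=\max\{z_{J-2},a_{J+1}\}$, so $3o_J\le u+a_J$ and $g_J\ge v-u/10$. We also have $o_{J-1}=\max\{z_{J-3},v\}$ and $3z_{J-3}\le z_{J-2}+u/10$, so $g_{J-1}\ge0.9u-3v$. Therefore
$$\sum_jg_j\ge g_J+\tfrac14g_{J-1}\ge\frac u8+\frac v4.$$
Since $\|z\|_1\le2u+2v$, the first two claims follow.

*Advance.* For the last claim it suffices to show $J\to\infty$. Suppose $J$ is constant from some step on. Then $v\le3u$ and $\|z\|_1\to\infty$, so $u\to\infty$.

If $v\ge u/2$ at one of these steps, then $g_{J-1}=0$ at that step and at all later ones, contradicting $u\to\infty$. So $v<u/2$. For large $u$ we then have $g_J=2v$, while $g_{J-1}\le3u/2$. Each step multiplies $v/u$ by at least $(1+2\tau_n)/(1+\frac32\tau_n)$. The product of these factors diverges, a contradiction. ∎

### 5.3 Spaces That Are Not B-Convex

Let $E$ be the complement of the atoms of $\varpi$, so that $\varpi(E)>0$, and put $K\doteq32/\varpi(E)$. Let $z(n)$, $n\ge0$, be the sequence of Lemma 8 with
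$$\tau_n\doteq\frac{K\alpha_n}{1-\alpha_n}1_E(Y_{n+1}).$$
Birkhoff's theorem gives (6) for $1_E$, so $\sum\tau_n=\infty$ a.s. By Lemma 8 there are deterministic integers $n_j$ such that
$$\Omega_0\doteq\{g_j(z(n))=0\text{ for all }j\text{ and all }n\ge n_j\}$$
has probability at least $1-\epsilon$.

Put $N_j\doteq4(n_j+1)$. Lemma A.2 gives unit vectors $e_{j,i}$, $i\le N_j$, such that for all summable coefficients,
$$\Big\|\sum_{j,i}c_{j,i}e_{j,i}\Big\|\ge\frac18\sup_j\sum_i|c_{j,i}|.\tag{9}$$
Let $u_{j,i}\doteq e_{j,i}-N_j^{-1}\sum_{i'}e_{j,i'}$. Divide $E$ into $N_j$ sets of equal measure. Let $f_j$ equal $u_{j,i}$ on the $i$th set and $0$ outside $E$. Then $\|f_j\|\le2$ and $\varpi(f_j)=0$.

Although $f_j$ has mean zero, a few samples of it cannot cancel. To use this, let $\Gamma$ be the cone of vectors $x=\sum c_{j,i}u_{j,i}$ with summable $c_{j,i}\ge0$, at most $N_j/4$ of which are nonzero for each $j$. On $\Gamma$ set $s_j(x)\doteq\sum_ic_{j,i}$.

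Take two such representations, of $x$ and $x'$. For each $j$, at least $N_j/2$ indices $i$ are unused in both. At each of them, the coefficients of $e_{j,i}$ in $x$ and $x'$ differ by $|s_j(x)-s_j(x')|/N_j$. By (9), $s_j$ is well defined and $16$-Lipschitz on $\Gamma$. Extend it to $X$ by
$$s_j(x)\doteq\inf_{x'\in\Gamma}\{s_j(x')+16\|x-x'\|\}.$$
The extension is nonnegative, positively homogeneous and $16$-Lipschitz. With $s\doteq(s_j)_j$, define
$$H(x,y)\doteq-x+K\sum_jg_j(s(x))f_j(y),\qquad x_0\doteq\sum_ja_ju_{j,1}.$$
At most two terms are nonzero at any $x$. Hence $H$ is Lipschitz in $x$, uniformly in $y$. It is positively homogeneous and $h(x)=-x$, so Assumptions 3 and 4 hold.

Let $\Pi_n\doteq\prod_{i<n}(1-\alpha_i)$. On $\Omega_0$, induction gives
$$x_n\in\Gamma,\qquad s(x_n)=\Pi_nz(n).$$
Indeed, a step multiplies all coefficients by $1-\alpha_n$ and adds $K\alpha_ng_j(s(x_n))1_E(Y_{n+1})$ to one coefficient of block $j$. That block receives at most $n_j$ additions, so at most $n_j+1=N_j/4$ of its coefficients are ever nonzero.

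Lemma 8 now yields
$$\|x_n\|\ge\frac{\Pi_n\|z(n)\|_1}{64}\ge\frac1{64}\prod_{i<n}\Big(1-\alpha_i+\frac{2\alpha_i1_E(Y_{i+1})}{\varpi(E)}\Big).$$
By (6) and $\sum\alpha_i^2<\infty$, the logarithm of the product is $(1+o(1))t_n$ a.s. Thus $\|x_n\|\to\infty$ a.s. on $\Omega_0$.

*Remark.* If $\varpi$ has no atoms, then $E=\mathcal Y$ and $z(n)$ is deterministic. The recursion can then be made to diverge on every sample path.

### 5.4 Chains That Are Not Harris

Now let $X$ be any infinite-dimensional space. The first update will record $Y_1$ at every resolution. Later updates will use that record to select centered functions that equal $1$ along the trajectory.

By Lemma A.3, there is a Borel set $G\subset\mathcal Y^2$ with $(\varpi\otimes\varpi)(G)=0$ such that $(Y_1,Y_n)\in G$ a.s. for all $n\ge2$. The measure $\varpi$ has no atoms, because recurrence to an atom $a$ would force $(a,a)\in G$. We may therefore identify $(\mathcal Y,\varpi)$ with $[0,1]$ and Lebesgue measure.

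Let $z(n)$, $n\ge1$, be the deterministic sequence of Lemma 8 with $z(1)=(a_j)_j$ and $\tau_n\doteq32\alpha_n/(1-\alpha_n)$. Choose $n_j$ such that $g_j(z(n))=0$ for $n\ge n_j$.

*Predicting the chain.* Fix $j$. Let $\nu$ be the sum of $\varpi\otimes\varpi$ and the laws of $(Y_1,Y_n)$ for $2\le n\le n_j$. Choose a union $G'$ of dyadic squares of side $1/N_j\le1/2$ with $\nu(G\triangle G')\le\epsilon2^{-j}/3$.

Let $I_j(y)$ be the index of the dyadic interval containing $y$, and let $G_{j,i}$ be the section of $G'$ over interval $i$. Replace every section of measure greater than $1/2$ by the empty set. By Markov's inequality, this affects intervals of total length at most $2\epsilon2^{-j}/3$. Consequently,
$$Y_n\in G_{j,I_j(Y_1)}\quad\text{for all }2\le n\le n_j\tag{10}$$
has probability at least $1-\epsilon2^{-j}$. The function
$$f_{j,i}\doteq\frac{1_{G_{j,i}}-\varpi(G_{j,i})}{1-\varpi(G_{j,i})}$$
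is centered, is bounded by $1$ in absolute value, and equals $1$ on $G_{j,i}$.

*The recursion.* Lemma A.2 gives unit vectors $e_0,e_{j,i}$ with biorthogonal functionals $\xi_0,\xi_{j,i}$ of norm at most $4$. Define
$$s_j(x)\doteq\max_i\xi_{j,i}(x)_+,\qquad\ell_{j,i}(x)\doteq\Big(\xi_{j,i}(x)-\max_{i'\ne i}\xi_{j,i'}(x)_+\Big)_+,$$
$$b(y)\doteq\sum_ja_j\Big(e_{j,I_j(y)}-\frac1{N_j-1}\sum_{i\ne I_j(y)}e_{j,i}\Big).$$
The function $b$ is bounded and centered. For each $j$, at most one $\ell_{j,i}(x)$ is nonzero. Set $x_0\doteq e_0$ and
$$H(x,y)\doteq-x+\Big(\xi_0(x)-\frac{s_1(x)}{\alpha_0}\Big)_+b(y)+32\sum_{j,i}\min\{g_j(s(x)),2\ell_{j,i}(x)\}f_{j,i}(y)e_{j,i}.$$
Again the sum has at most two nonzero terms. So $H$ is uniformly Lipschitz and positively homogeneous, with $h(x)=-x$.

The first step gives $x_1=(1-\alpha_0)e_0+\alpha_0b(Y_1)$. Suppose (10) holds for all $j$, which has probability at least $1-\epsilon$. Put $\Pi_n'\doteq\prod_{1\le i<n}(1-\alpha_i)$. We claim that for $n\ge1$,
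$$\xi_0(x_n)=(1-\alpha_0)\Pi_n',\qquad\xi_{j,I_j(Y_1)}(x_n)=\alpha_0\Pi_n'z_j(n),$$
and that all other $\xi_{j,i}(x_n)$ are negative.

This holds at $n=1$. If it holds at $n$, then the term containing $b$ vanishes, because $z_1(n)\ge1$. Since $g_j(s)\le2s_j$, the minimum equals $g_j(s(x_n))$ for $i=I_j(Y_1)$, and it is zero for other $i$. Whenever it is nonzero we have $n<n_j$, so $f_{j,i}(Y_{n+1})=1$ by (10). This proves the claim at $n+1$.

Lemma 8 gives
$$\|x_n\|\ge\frac{\alpha_0}{16}\prod_{1\le i<n}(1+\alpha_i)\to\infty.$$
This completes the proof of Theorem 3. ∎

*Remark.* In $\ell_2$ the failure occurs almost surely, even for an affine recursion. Take $x_0=0$ and
$$H(x,y)_{j,i}\doteq(2f_{j,i}(y)-1)x_{j,i}+a_j1_{\{I_j(y)=i\}},$$
with $n_j$ now chosen so that $\alpha_0a_j\prod_{1\le n<n_j}(1+\alpha_n)\ge j$. On (10), coordinate $(j,I_j(Y_1))$ reaches $j$ by time $n_j$. By Borel–Cantelli, (10) holds for all large $j$.

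## 6 Applications in Reinforcement Learning

Consider an MDP with standard Borel state and action spaces, a bounded reward function $r$, and a discount factor $\gamma\in(0,1)$. A behavior policy $\mu$ generates $(S_t,A_t)$ and $R_{t+1}\doteq r(S_t,A_t)$. We want the value function $v_\pi$ of a target policy $\pi$.

Let $\phi$ be a measurable feature map into a separable Hilbert space $\mathcal H$, with $\|\phi\|\le1$. Write $\phi_t\doteq\phi(S_t)$ and $v_\theta\doteq\langle\phi(\cdot),\theta\rangle$. Sections 6.1–6.3 use the following assumptions.

**Assumption 6.1.** $\pi(\cdot|s)$ has a density $\rho(s,\cdot)\le\rho_{\max}$ with respect to $\mu(\cdot|s)$. We write $\rho_t\doteq\rho(S_t,A_t)$.

**Assumption 6.2.** The state chain is stationary with law $d_\mu$. Its distance $D_m$ satisfies $d_\mu(D_m)=O(m^{-c_0})$ for some $c_0\in(0,1]$.

**Assumption 6.3.** The functions $v_\theta$ are dense in $L^2(\nu)$ for every finite measure $\nu$.

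The rate in Assumption 6.2 holds for finite irreducible chains and for polynomially $\beta$-mixing chains. Assumption 6.3 holds for the Gaussian kernel on $\mathbb R^d$.

### 6.1 Eligibility Traces

Starting from $F_{-1}=0$ and $e_{-1}=0$, define
$$F_t=\gamma\rho_{t-1}F_{t-1}+1,\qquad e_t=\lambda\gamma\rho_{t-1}e_{t-1}+M_t\phi_t,$$
$$\delta_t=R_{t+1}+\gamma v_{\theta_t}(S_{t+1})-v_{\theta_t}(S_t),$$
where $\lambda\in[0,1]$. ETD($\lambda$) with unit interest (Sutton et al., 2016) uses $M_t=\lambda+(1-\lambda)F_t$ and
$$\theta_{t+1}=\theta_t+\alpha_t\rho_t\delta_te_t.$$
GTD($\lambda$), in the form studied by Liu et al. (2025), uses $M_t=1$ and
$$\nu_{t+1}=\nu_t+\alpha_t\big(\rho_t\delta_te_t-\langle\phi_t,\nu_t\rangle\phi_t\big),\qquad\theta_{t+1}=\theta_t+\alpha_t\rho_t\langle e_t,\nu_t\rangle(\phi_t-\gamma\phi_{t+1}).$$

Both have the form (1) with $Y_{t+1}\doteq(S_t,A_t,S_{t+1},F_t,e_t)$. This chain need not be Harris, and its traces may have infinite stationary variance. Theorem 3 shows that some structure of $H$ must then be used. It is enough that $H$ is affine in a trace that forgets its past.

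**Lemma 9.** *Both algorithms satisfy Assumptions 1 and 3 and condition (3), with $p$ and $c$ depending only on $\gamma$, $\rho_{\max}$ and $c_0$.*

The proof is in Appendix B.3. In Sections 6.2 and 6.3, $\alpha_t=B_1/(t+B_2)^\beta$ with $\beta\in(\beta_0,1]$, where $\beta_0$ comes from Theorem 5.

### 6.2 Gradient Temporal Difference Learning

**Theorem 10.** *Let Assumptions 6.1–6.3 hold, and suppose $v_\pi=v_{\theta_*}$ for some $\theta_*\in\mathcal H$. Then, from any initial weights, the GTD($\lambda$) iterates $\theta_t$ converge a.s. in $\mathcal H$. Their limit satisfies $v_{\theta_\infty}=v_\pi$ $d_\mu$-a.e.*

The proof is in Appendix B.4.

### 6.3 Emphatic Temporal Difference Learning

For ETD, the value function need not be representable.

**Theorem 11.** *Let Assumptions 6.1–6.3 hold. Then, from any initial weight, ETD($\lambda$) satisfies*
$$\int(v_{\theta_t}-v_\pi)^2\,dd_\mu\to0\quad\text{a.s.}$$

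The proof is in Appendix B.5. If $v_\pi$ is not representable $d_\mu$-a.e., the theorem forces $\|\theta_t\|\to\infty$, since a weak limit of a bounded subsequence would represent it. The predictions then converge while the weights diverge, so this result cannot be reached by first proving stability.

### 6.4 Distributional Temporal Difference Learning

Our last example is on-policy, allows random rewards, and needs no mixing rate. Let the state chain be stationary and Harris, and let $\mathbb E|R_1|<\infty$. Let $\phi$ take values in $\mathbb R^K$, with $\Sigma\doteq\mathbb E\phi_0\phi_0^\top$ finite and positive definite.

Estimate the distribution function of the return from $s$ by $\mathsf F_\theta(s,\cdot)\doteq1_{[0,\infty)}+\phi(s)^\top\theta(\cdot)$, where $\theta\in L^2(\mathbb R;\mathbb R^K)$. With learning rates as in Theorem 3, update
$$\theta_{t+1}(z)=\theta_t(z)+\alpha_t\phi_t\Big[\mathsf F_{\theta_t}\Big(S_{t+1},\frac{z-R_{t+1}}\gamma\Big)-\mathsf F_{\theta_t}(S_t,z)\Big].$$

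**Theorem 12.** *These iterates converge a.s. in $L^2$ to the unique zero of their mean field.*

*Proof.* The chain of transitions is Harris. The update is affine, and Assumption 3 holds with
$$L=1+\|\phi_t\|\big(\|\phi_t\|+\|\phi_{t+1}\|+|R_{t+1}|^{1/2}\big).$$
The substitution $z\mapsto(z-R)/\gamma$ multiplies $L^2$ norms by $\sqrt\gamma$, as in Rowland et al. (2018). By Cauchy–Schwarz and stationarity, the linear part $A$ of $h$ satisfies
$$\langle\theta,A\theta\rangle\le-(1-\sqrt\gamma)\lambda_{\min}(\Sigma)\|\theta\|^2.$$
Theorem 3(b) and Corollary 2 apply. ∎

The coefficients here need not average in operator norm. With one state and a reward density, that would require empirical characteristic functions to converge uniformly on $\mathbb R$. They do not, because they are almost periodic and their limit vanishes at infinity.

## 7 Conclusion

We have classified the separable Banach spaces and stationary Markov chains for which the Borkar–Meyn theorem holds with learning rates of order $1/n$. A law of large numbers suffices exactly in finite dimension, and Hilbert spaces require Harris recurrence. Outside the classification, Theorems 1 and 5 still apply to updates that satisfy their noise conditions, including kernel methods with off-policy traces. We have not optimized $\beta_0$ or obtained convergence rates. Whether GTD($\lambda$) is consistent without realizability also remains open.

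## Appendix A. Mathematical Background

**Theorem A.1** (Giesy, 1966; Pisier, 1973). *A Banach space is not B-convex if and only if, for every $N$, it contains unit vectors $e_1,\dots,e_N$ with $\|\sum c_ie_i\|\ge\frac12\sum|c_i|$ for all scalars $c_i$.*

**Lemma A.2.** *An infinite-dimensional Banach space contains a sequence of unit vectors with biorthogonal functionals of norm at most $4$. If it is not B-convex, then for any integers $N_j$ it contains unit vectors satisfying (9).*

*Proof.* This is Mazur's construction. Let $F$ be a finite-dimensional subspace. Intersect the kernels of norming functionals for a fine finite net of its unit sphere. This gives a closed subspace $Z$ of finite codimension with $\|f\|\le(1+\epsilon)\|f+z\|$ for $f\in F$ and $z\in Z$.

Choose finite-dimensional subspaces $X_1,X_2,\dots$ successively, each inside such a $Z$ for the sum of its predecessors, with $\prod(1+\epsilon_j)\le2$. Partial-sum projections then have norm at most $2$. So $\|u_j\|\le4\|\sum_lu_l\|$ whenever $u_l\in X_l$.

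For the first claim, take $\dim X_j=1$ and use Hahn–Banach. For the second, $Z$ is not B-convex, since $X$ is the direct sum of $Z$ and a finite-dimensional space. So $X_j$ can be spanned by $N_j$ vectors from Theorem A.1. ∎

The next dichotomy is classical (see Foguel, 1969). We include a proof.

**Lemma A.3.** *If an ergodic chain is not Harris, then there is a Borel set $G$ with $(\varpi\otimes\varpi)(G)=0$ that carries the stationary law of $(Y_0,Y_n)$ for every $n\ge1$.*

*Proof.* On a standard Borel space, Lebesgue decompositions of kernels can be chosen measurably. So there are Borel sets $G_n\subset\mathcal Y^2$ whose sections are $\varpi$-null and carry the $\varpi$-singular parts of $P^n(y,\cdot)$. Let $\sigma_n(y)$ be the mass of that singular part.

Since $P$ preserves absolute continuity with respect to $\varpi$, $\sigma_n$ decreases to a limit $\sigma$. For any finite measure $\nu$, the singular mass of $\nu P^k$ is at most $\nu(\sigma_k)$. Taking $\nu=P(y,\cdot)$ gives $\sigma\le P\sigma$. By invariance and ergodicity, $\sigma$ equals a constant $s$ a.e.

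Now take $\nu$ to be the singular part of $P^n(y,\cdot)$. For a.e. $y$, it gives no mass to the fixed null set $\{\sigma\ne s\}$. Hence $s\le s\sigma_n(y)$. It follows that $s\le s^2$, so $s\in\{0,1\}$.

If $s=1$, take $G=\bigcup_nG_n$. Suppose $s=0$. For $\nu\ll\varpi$, the $L^1$ ergodic theorem for the reversed chain gives $\nu\bar P_m\to\nu(\mathcal Y)\varpi$ in total variation. Therefore $\limsup_mD_m(y)\le2\sigma_n(y)$ for every $n$, and the chain is Harris. ∎

**Theorem A.4** (Katznelson and Tzafriri, 1986). *Let $T$ be a linear contraction on a complex Banach space whose spectrum meets the unit circle at most in $1$. Then $\|T^n(I-T)\|\to0$.*

## Appendix B. Technical Proofs

### B.1 Proof of Corollary 4

Let $X=\ell_p$, or $X=c_0$ if $p=\infty$. The stated condition is statement 2 of Theorem 3 for $X$.

Suppose it holds but tightness fails. Then there are $\epsilon>0$ and members $(H_k,x_0^k)$, $k\ge1$, of one class with $\mathbb P(\sup_n\|x_n^k\|>4^k)\ge\epsilon$. Place them on consecutive coordinate blocks of $X$, and set
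$$H(x,y)\doteq\big(2^{-k}H_k(2^kx^k,y)\big)_k,\qquad x_0\doteq(2^{-k}x_0^k)_k.$$
This $H$ satisfies Assumptions 3 and 4, and its iterates are $(2^{-k}x_n^k)_k$. With probability at least $\epsilon$, infinitely many of the above events occur. The iterates are then unbounded, contradicting Theorem 3.

If the condition fails, take the counterexample of Theorem 3 with $\epsilon=1/2$, scaled so that $\|x_0\|\le1$. Let $\Pi^d$ be the projection on the first $d$ coordinates. The recursions on $\ell_p^d$ with update $\Pi^dH$ and initial point $\Pi^dx_0$ belong to one class. By induction, their $n$th iterates converge pathwise to $x_n$ as $d\to\infty$. Their suprema are therefore not tight. ∎

### B.2 Proof of Theorem 5

Use the blocks $[j^2,(j+1)^2]$. Let $\zeta_j$ and $\vartheta_j$ be the quantities of Section 4.1 for $n=j^2$ and $N=2j+1$, and put
$$\Delta_j\doteq(2j+1)\alpha_{j^2}\zeta_j+(e+B_0)\vartheta_j^p.$$
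By (3), (4) and Minkowski's inequality,
$$\mathbb E\Delta_j=O\big(j^{1-2\beta-c}+j^{p(1-2\beta)}\big),\qquad1+t_{j^2}=O\big(j^{2-2\beta}\log(j+2)\big).$$
At $\beta=1$, both exponents in the first bound are below $-1$. For $\beta$ close enough to $1$, it follows that
$$\sum_j(1+t_{j^2})^2\Delta_j<\infty\quad\text{a.s.}$$
In particular $(1+t_{j^2})\vartheta_j\to0$. For large $j$, Lemma 6 thus bounds the error on block $j$ by $w_{j^2}\Delta_j$.

Nonexpansiveness makes $t\mapsto\|\Psi_t(0)\|$ subadditive, so $\|\Psi_t(x)\|\le\|x\|+t\|h(0)\|$. Hence, for large $j$,
$$w_{(j+1)^2}\le(1+\Delta_j)w_{j^2}+\|h(0)\|(t_{(j+1)^2}-t_{j^2}).$$
This gives $w_{j^2}=O(1+t_{j^2})$, and so $\sum_jw_{j^2}\Delta_j<\infty$.

Finally, cut $[n,k]$ at the squares. By nonexpansiveness, the errors add without amplification. The complete blocks contribute at most a tail of the last series. There are at most two incomplete blocks, and by Lemma 6 each contributes $O(\vartheta_jw_{j^2})=o(1)$. ∎

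### B.3 Proof of Lemma 9

Induction gives $\|e_t\|\le F_t$. A product of $k$ consecutive ratios has mean $1$ and is at most $\rho_{\max}^k$. Therefore
$$\|F_t\|_{L^p}\le\sum_{k\ge0}\big(\gamma\rho_{\max}^{1-1/p}\big)^k,$$
which is finite for some $p\in(1,2]$. We may take $L(y)=C(1+\|e\|)$.

Extend the stationary trajectory to negative times. Let $F_t^{(k)}$ and $e_t^{(k)}$ be the traces obtained by resetting both to zero at time $t-k-1$. For $t\ge k$, the same induction gives
$$\|e_t-e_t^{(k)}\|\le F_t-F_t^{(k)},\qquad\mathbb E(F_t-F_t^{(k)})\le C\gamma^k.\tag{11}$$
The same estimate between two restarts shows that the restarted traces converge as $k\to\infty$. Their limits are stationary traces that also satisfy (11). They define $\varpi$.

Write $H(x,y)=\mathsf A(y)x+\mathsf b(y)$. The operator $\mathsf A(y)$ has rank at most three. So $\mathsf G\doteq(\mathsf A,\mathsf b)$ takes values in a Hilbert space, with the Hilbert–Schmidt norm on its first component. It is affine in $e$ with bounded coefficients, and
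$$\mathbb E\eta_N(Y_n)\le\mathbb E\Big\|\frac1N\sum_{l=1}^N\mathsf G(Y_{n+l})-\varpi(\mathsf G)\Big\|.$$

Let $Z_t$ be $\mathsf G(Y_{t+1})$ evaluated with $e_t^{(k)}$ and then centered. It is stationary, is bounded by $C\rho_{\max}^k$, and depends only on the transitions at times $t-k,\dots,t$. Conditioning on the trajectory up to $S_{t+1}$ gives
$$\Big|\sum_{l=1}^m\mathbb E\langle Z_t,Z_{t+k+1+l}\rangle\Big|\le C\rho_{\max}^{2k}\,m\,d_\mu(D_m).$$
Expand the second moment of the average of $Z_t$, bounding the lags up to $k+1$ trivially. Together with (11), this gives
$$\sup_n\mathbb E\eta_N(Y_n)\le C\Big(\frac kN+\gamma^k+\rho_{\max}^k\Big(\frac kN+N^{-c_0}\Big)^{1/2}\Big).$$
Take $k=\lceil a\log N\rceil$ with $a>0$ small. ∎

### B.4 Proof of Theorem 10

Let $P_\pi$ be the state kernel under $\pi$, and put
$$Q\doteq\gamma(1-\lambda)(I-\gamma\lambda P_\pi)^{-1}P_\pi.$$
This is a positive kernel of total mass $q\doteq\gamma(1-\lambda)/(1-\gamma\lambda)<1$. It satisfies $I-Q=(I-\gamma\lambda P_\pi)^{-1}(I-\gamma P_\pi)$. Expanding the stationary trace and changing measure with the ratios gives, for fixed $\theta$,
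$$\mathbb E[\rho_t\delta_te_t]=\int\phi\,(I-Q)(v_\pi-v_\theta)\,d\mathsf m,\qquad\mathsf m(\cdot)\doteq\mathbb E[M_t1_{\{S_t\in\cdot\}}].\tag{12}$$

For GTD, $\mathsf m=d_\mu$. Write (12) as $A(\theta-\theta_*)$ and let $\Sigma\doteq\mathbb E[\phi_t\otimes\phi_t]$. In the variable $x=(\nu,\theta-\theta_*)$, the mean ODE is
$$\dot x=\mathcal Gx,\qquad\mathcal G\doteq\begin{pmatrix}-\Sigma&A\\-A^*&0\end{pmatrix}.$$
The operator $\mathcal G$ is compact. After complexification, $\operatorname{Re}\langle\mathcal Gx,x\rangle=-\|v_\nu\|_{L^2(d_\mu)}^2\le0$. So the flow is nonexpansive.

Let $(\nu,\theta)$ be an eigenvector with eigenvalue $i\omega$, $\omega\in\mathbb R$. Then $v_\nu=0$ a.e., so $\Sigma\nu=0$ and $A^*\nu=0$. This leaves $i\omega\theta=0$ and $A\theta=i\omega\nu$, which forces $\omega=0$ and $A\theta=0$. By Assumption 6.3, $v_\theta=Qv_\theta$ a.e. Since $d_\mu Q\ll d_\mu$, the kernel $Q$ is a strict contraction on $L^\infty(d_\mu)$. Thus $v_\theta=0$ a.e. for every $(\nu,\theta)\in\ker\mathcal G$.

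By compactness, the spectrum of $\mathcal G$ meets the imaginary axis at most in $0$. Theorem A.4 therefore applies to $e^{\mathcal G}$. Since $(e^z-1)/z$ has no zero on that spectrum, $e^{t\mathcal G}x\to0$ for $x$ in the range of $\mathcal G$, and hence in its closure. For a contraction semigroup on a Hilbert space, this closure is $(\ker\mathcal G)^\perp$.

Every ODE solution therefore converges to a point of $\ker\mathcal G$. By Lemma 9 and Theorem 5, the iterates are a.s. Cauchy and their limit lies in $(0,\theta_*)+\ker\mathcal G$. ∎

### B.5 Proof of Theorem 11

For ETD, (12) holds with
$$\mathsf m=\lambda d_\mu+(1-\lambda)d_\mu(I-\gamma P_\pi)^{-1}=d_\mu(I-Q)^{-1}.$$
Thus $\mathsf m=d_\mu+\mathsf mQ$. In particular $\mathsf m\ge d_\mu$. As in Hallak et al. (2016), Cauchy–Schwarz gives $\mathsf m((Qg)^2)\le q\,\mathsf m(Qg^2)\le q\,\mathsf m(g^2)$. In $L^2(\mathsf m)$, therefore,
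$$\operatorname{Re}\langle(I-Q)g,g\rangle\ge(1-\sqrt q)\|g\|^2,\qquad\|I-Q\|\le2.\tag{13}$$

Let $\Phi:\mathcal H\to L^2(\mathsf m)$ map $\theta$ to $v_\theta$, and put $A\doteq-\Phi^*(I-Q)\Phi$. The mean flow is $\Psi_t(\theta)=e^{tA}\theta+U_tv_\pi$, where
$$U_tv\doteq\int_0^te^{sA}\Phi^*(I-Q)v\,ds.$$

By (13), the numerical range of $-A$ lies in a sector of half-angle less than $\pi/2$. So $e^{zA}$ is a contraction on a sector around the positive real axis. In particular the flow is nonexpansive, and Cauchy's estimate gives $\|Ae^{tA}\|\le C/t$. Using (13) again,
$$\|\Phi e^{tA}\theta\|^2\le C|\langle Ae^{tA}\theta,e^{tA}\theta\rangle|\le C\|\theta\|^2/t.\tag{14}$$
The same argument for $A^*$ gives $\|e^{tA}\Phi^*\|\le C/\sqrt t$.

Let $u(t)\doteq U_tv$. The last bound gives $\|\dot u\|\le C\|v\|/\sqrt t$ and $\|u\|\le C\sqrt t\,\|v\|$. Since $\dot u=\Phi^*(I-Q)(v-\Phi u)$, taking the inner product with $u$ yields
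$$(1-\sqrt q)\|\Phi u\|^2\le2\|\Phi u\|\|v\|+C\|v\|^2.$$
Hence $\sup_t\|\Phi U_t\|<\infty$.

If $v=\Phi\theta'$, then $\Phi U_tv=v-\Phi e^{tA}\theta'\to v$ by (14). Such $v$ are dense, so $\Phi U_tv\to v$ for every $v\in L^2(\mathsf m)$. Together with (14), this shows $\Phi\Psi_t(\theta)\to v_\pi$ for every $\theta$.

For each fixed $n$ we conclude that
$$\limsup_k\|\Phi\theta_k-v_\pi\|_{L^2(\mathsf m)}\le\|\Phi\|\sup_{k\ge n}\|\theta_k-\Psi_{t_k-t_n}(\theta_n)\|.$$
By Lemma 9 and Theorem 5, the right side tends to zero a.s. as $n\to\infty$. Since $\mathsf m\ge d_\mu$, the theorem follows. ∎

## References

- A. Beck. A convexity condition in Banach spaces and the strong law of large numbers. *Proc. Amer. Math. Soc.*, 1962.
- E. Berthier, Z. Kobeissi and F. Bach. A non-asymptotic analysis of non-parametric temporal-difference learning. *NeurIPS*, 2022.
- V. S. Borkar, S. Chen, A. Devraj, I. Kontoyiannis and S. Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. arXiv:2110.14427, 2021.
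- V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.*, 2000.
- S. R. Foguel. *The Ergodic Theory of Markov Processes*. Van Nostrand, 1969.
- D. P. Giesy. On a convexity condition in normed linear spaces. *Trans. Amer. Math. Soc.*, 1966.
- A. Hallak, A. Tamar, R. Munos and S. Mannor. Generalized emphatic temporal difference learning: bias-variance analysis. *AAAI*, 2016.
- R. L. Karandikar and B. V. Rao. Stochastic approximation in infinite dimensions. arXiv:2402.17258, 2024.
- Y. Katznelson and L. Tzafriri. On power bounded operators. *J. Funct. Anal.*, 1986.
- A. Koppel, G. Warnell, E. Stump, P. Stone and A. Ribeiro. Policy evaluation in continuous MDPs with efficient kernelized gradient temporal difference. arXiv:1709.04221, 2017.
- H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
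- S. D. Liu, S. Chen and S. Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR* 26, 2025. arXiv:2401.07844.
- V. Mahadevan, C. Chen, S. D. Liu and S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172, 2026.
- W. Mou, K. Khamaru, M. J. Wainwright, P. L. Bartlett and M. I. Jordan. Optimal variance-reduced stochastic approximation in Banach spaces. arXiv:2201.08518, 2022.
- G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell_n^1$. *C. R. Acad. Sci. Paris*, 1973.
- M. Rowland, M. G. Bellemare, W. Dabney, R. Munos and Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.
- A. Shwartz and N. Berman. Abstract stochastic approximations and applications. *Stochastic Process. Appl.*, 1989.
- R. S. Sutton, A. R. Mahmood and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR* 17, 2016.
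- R. van Handel. Ergodicity, decisions, and partial information. *Séminaire de Probabilités XLVI*, 2014.
- H. Walk and L. Zsidó. Convergence of the Robbins–Monro method for linear problems in a Banach space. *J. Math. Anal. Appl.*, 1989.
- S. Wang. Q-learning with stable infinite-dimensional linear function approximation. arXiv:2608.22636, 2026.
- H. Yu. On convergence of emphatic temporal-difference learning. *COLT*, 2015.
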